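# Worst-Case Tomography of Kirkwood–Dirac Temporal States in Operational Distance Has Exponent 8/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kirkwood–Dirac (KD) temporal state describes a $q$-level system at $m$ times by one operator on a space of dimension $d=q^m$. We determine, up to powers of $\log d$, how many experimental runs are needed to learn it in the worst case, when $q$ is fixed and the environment is arbitrary. The error is the largest difference in probability assigned by any effect on temporal states, which for one time is the trace distance. For error $\varepsilon$ below a small constant, and with adaptive and collective protocols allowed, the answer is $\min\{(d/\varepsilon)^{8/3},\,d^3/\varepsilon^2\}$. At fixed accuracy this lies strictly between the $d^2$ copies that suffice for a spatial state and the $d^4$ runs that a process tensor requires. Protocols whose runs are measured separately and reveal only the temporal state, such as ordinary interferometry, need order $d^3/\varepsilon^2$. The upper bound rests on a second result. For any fixed sequence of measurements, the temporal KD quasiprobability distribution of every process can be learned to Euclidean error $\eta$ in polynomial time, with a number of runs of order $m^3/\eta^4$. No bound on the memory of the process is assumed.

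---

***Introduction.*** — A temporal state assigns one tensor factor to each time and collects the multi-time correlations of a quantum process in a single operator [1–3]. Jia [1] formulated temporal state tomography (TST), the task of reconstructing this operator from experiments. Part of its appeal is economy. The left or right KD state of a $q$-level system at $m$ times has $d^2$ entries, where $d=q^m$, whereas the process tensor [4] has order $d^4$ independent parameters. One may therefore hope that temporal states are as easy to learn as spatial states, for which $\Theta(d^2/\varepsilon^2)$ copies are necessary and sufficient [5].

The scheme of Ref. [1] uses quantum snapshotting [6] with order $d^4$ instrument branches, and its sample bound is the number of branches times a conditioning factor. Sharper bounds, and a comparison with process-tensor tomography, were left open there. Optimal bounds are now known for single channels [7]. Multi-time correlators can be measured interferometrically [8], and one probe qubit has been shown to give an exponential advantage in estimating the correlators of fixed observables [9]. Scalable reconstructions of entire multi-time processes assume a small memory or low temporal entanglement [10]. We know of no earlier matching bounds for TST.

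To pose the problem we need a distance. The trace norm loses its operational meaning here: the temporal state of an isolated system already has trace norm $d/q$. Temporal states do, however, form a convex state space in the sense of generalized probabilistic theories [3], and every such space has a canonical distance.

**Definition 1 (Operational TST).** Let $\mathbf{TS}$ be the set of left KD temporal states of all $m$-time processes. An *effect* is an affine function $f:\mathbf{TS}\to[0,1]$. Set
$$
\mathcal D(\Upsilon,\Upsilon')=\sup_{f}\,|f(\Upsilon)-f(\Upsilon')| . \tag{1}
$$
The *sample complexity* $N(\varepsilon)$ is the least number of runs with which some protocol, for every process, outputs $\hat\Upsilon\in\mathbf{TS}$ such that $\mathcal D(\hat\Upsilon,\Upsilon)\le\varepsilon$ with probability at least $2/3$.

For $m=1$, $\mathcal D$ is the trace distance. In general, an estimate that is accurate in $\mathcal D$ predicts every experiment whose statistics are determined by $\Upsilon$. Repetition and a majority vote reduce the failure probability to $\delta$ at the cost of a factor $O(\log(1/\delta))$.

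Our main result, Theorem 2, is that for fixed $q$ and $\varepsilon$ below a constant,
$$
N(\varepsilon)=\tilde\Theta\Big(\min\big\{(d/\varepsilon)^{8/3},\ d^3/\varepsilon^2\big\}\Big), \tag{2}
$$
where the tilde hides powers of $m=\log_q d$. Temporal states are thus harder to learn than their parameter count suggests, but exponentially (in $m$) easier than process tensors. Reaching the exponent $8/3$ requires data that are not contained in $\Upsilon$ itself (Theorem 3).

Throughout, $\|\cdot\|_p$ is the Schatten norm of a matrix, and $\|\cdot\|_2$ also denotes the Euclidean norm of an array. The letters $c,C$ denote positive constants that depend only on $q$ and may change between occurrences.

***Quantum multi-time processes and temporal effects.*** — A process consists of an initial state $\rho$ of the system $S=\mathbb C^q$ and an environment of arbitrary finite dimension, together with channels $\mathcal E_2,\dots,\mathcal E_m$ acting on both. In one *run*, the experimenter receives $S$ at each time $t_j$, couples it to her own registers, and returns it. A protocol may interleave runs, adapt to earlier outcomes, and keep quantum memory between runs.

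The left KD temporal state $\Upsilon$ is defined by
$$
\begin{aligned}
\operatorname{Tr}[\Upsilon\,(A_m\otimes\cdots\otimes A_1)]
&=\operatorname{Tr}\big[A_m\mathcal E_m(\cdots A_2\,\mathcal E_2(A_1\rho)\cdots)\big]\\
&=\langle\psi|A_m(t_m)\cdots A_1(t_1)|\psi\rangle .
\end{aligned}\tag{3}
$$
In the second line the process has been dilated to a unit vector $\psi$ and unitaries $U_j$, and $A(t_j)=U_j^\dagger(A\otimes I)U_j$. The right KD state is $\Upsilon^\dagger$, so our results hold for it as well. Choosing between two processes by a coin stored in the environment mixes both their temporal states and their outcome probabilities. Hence $\mathbf{TS}$ is convex, and any outcome probability that depends only on $\Upsilon$ is an effect.

Let $\sigma_0=I,\sigma_1,\dots,\sigma_{q^2-1}$ be the Weyl unitaries, with $\operatorname{Tr}\sigma_\mu^\dagger\sigma_\nu=q\delta_{\mu\nu}$. For a string $\mu=(\mu_1,\dots,\mu_m)$, let $T_\mu$ be the correlator (3) with $A_j=\sigma_{\mu_j}$. The array $T$ determines $\Upsilon$, and $\|\Upsilon\|_2=\|T\|_2/\sqrt d$.

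Interferometers supply many effects. Take contractions $W_j:S\otimes M_{j-1}\to S\otimes M_j$, where the $M_j$ are probe memories and $M_0=M_m=\mathbb C$. The amplitude
$$
\Lambda(\Upsilon)=\langle\psi|W_m(t_m)\cdots W_1(t_1)|\psi\rangle
$$
is linear in $\Upsilon$, as one sees by expanding each $W_j$ in Weyl operators, and $|\Lambda|\le1$. (These functionals make up the unit ball of the Haagerup tensor norm [11].) It follows that $\frac12(1+\operatorname{Re}e^{i\phi}\Lambda)$ is an effect. It is measured by controlling unitary dilations of the $W_j$ on one qubit. Therefore
$$
\mathcal D(\Upsilon,\Upsilon')\ge\tfrac12|\Lambda(\Upsilon)-\Lambda(\Upsilon')| . \tag{4}
$$
Our lower bounds for $\mathcal D$ use only these physical effects.

***Learning temporal quasiprobability distributions in polynomial time.*** — At each time $t_j$, fix $b$ probe operators $A^{(j)}_\beta$ satisfying
$$
\sum_\beta A^{(j)\dagger}_\beta A^{(j)}_\beta\le I,\qquad \sum_\beta A^{(j)}_\beta A^{(j)\dagger}_\beta\le I , \tag{5}
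$$
and define
$$
Q(\beta_1,\dots,\beta_m)=\langle\psi|A^{(m)}_{\beta_m}(t_m)\cdots A^{(1)}_{\beta_1}(t_1)|\psi\rangle .
$$
The elements of any POVM satisfy (5), and then $Q$ is the temporal quasiprobability distribution (TQD) of Refs. [1,2]. The operators $\sigma_\mu/q$ also satisfy (5), and then $Q=T/d$.

**Theorem 1 (Learning the TQD).** *For any probes satisfying (5) and any $\eta\in(0,1)$, there is a protocol with the following guarantee for every process. It uses $O(b^2m^3/\eta^4)$ runs and outputs a matrix product representation of an array $\hat Q$, of bond dimension $O(m/\eta^2)$, such that $\|\hat Q-Q\|_2\le\eta$ with probability at least $9/10$. The implied constants are absolute. The protocol uses collective measurements and takes time polynomial in $m,b,q,1/\eta$.*

The protocol records the probe labels coherently, as in the superdensity-operator construction [12]. It then compresses the record one time step after another, as in matrix product state tomography [13] and its agnostic version [14]. The record can be highly mixed, and the compression may discard almost all of its weight. The point is that $Q$ survives anyway, because the loss in $Q$ is controlled by the largest discarded eigenvalue and not by the discarded trace. A classical relative of this fact is the approximation of wide regular branching programs by narrow ones [15].

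We need one subroutine, proved in Appendix A.

**Lemma 1.** *Let $h\ge2$ and $\lambda\ge1/h$. From $O(h^2)$ copies of a state $\omega$ on $\mathbb C^h$, one can find in polynomial time a projector $P$ of rank at most $16/\lambda$ such that $\|(I-P)\omega(I-P)\|_\infty\le\lambda$, except with probability $O(e^{-\Omega(h)})$.*

*Proof of Theorem 1.* Define
$$
\Psi_j=\sum_{\beta_1,\dots,\beta_j}|\beta_1\cdots\beta_j\rangle\otimes A^{(j)}_{\beta_j}(t_j)\cdots A^{(1)}_{\beta_1}(t_1)\psi ,
$$
and let $\Gamma_j$ be the reduction of $|\Psi_j\rangle\langle\Psi_j|$ to the record space $(\mathbb C^b)^{\otimes j}$. We claim that every projector $P$ on this space satisfies
$$
\|(P\otimes I)Q\|_2^2\le\|P\Gamma_jP\|_\infty . \tag{6}
$$
For a suffix $\gamma=(\beta_{j+1},\dots,\beta_m)$, put
$$
\phi_\gamma=A^{(j+1)}_{\beta_{j+1}}(t_{j+1})^\dagger\cdots A^{(m)}_{\beta_m}(t_m)^\dagger\psi .
$$
Then $Q(\cdot,\gamma)=(I\otimes\langle\phi_\gamma|)\Psi_j$. The Schmidt decomposition of $(P\otimes I)\Psi_j$ gives
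$$
\|PQ(\cdot,\gamma)\|_2^2\le\|P\Gamma_jP\|_\infty\|\phi_\gamma\|^2 .
$$
The second inequality in (5) gives $\sum_\gamma\|\phi_\gamma\|^2\le1$. Summing over $\gamma$ proves (6).

By the first inequality in (5), we may apply at each time the isometry
$$
\sum_\beta|\beta\rangle\otimes A_\beta+|\bot\rangle\otimes\Big(I-\sum_\beta A_\beta^\dagger A_\beta\Big)^{1/2}. \tag{7}
$$
After $j$ steps, the block of the record state that contains no $\bot$ is $\Gamma_j$.

Set $\lambda=\eta^2/(2m)$, and let $h$ be a sufficiently large constant times $b/\lambda$. We construct subspaces $S_j\subseteq S_j^+:=S_{j-1}\otimes\mathbb C^b$ of dimension at most $16/\lambda$, starting from $S_0=\mathbb C$. Write $\Pi_j$ and $\Pi_j^+$ for the projectors onto $S_j$ and $S_j^+$.

In stage $j$, record the first $j$ times of a run and test whether the record lies in $S_j^+$. If it does not, replace it by an orthogonal flag state. This produces a state on $\mathbb C^h\supset S_j^+$ whose block on $S_j^+$ is $\Pi_j^+\Gamma_j\Pi_j^+$. Apply Lemma 1 to copies of this state, and let $S_j$ be the image under $\Pi_j^+$ of the range of $P$. Every vector of $S_j^+\ominus S_j$ is orthogonal to the range of $P$, so
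$$
\|(\Pi_j^+-\Pi_j)\,\Gamma_j\,(\Pi_j^+-\Pi_j)\|_\infty\le\lambda .
$$
Since $h$ is a large multiple of $m$, this holds for all $j$ with probability at least $19/20$. The projectors $(\Pi_j^+-\Pi_j)\otimes I$ are mutually orthogonal and sum to $I-\Pi_m$. Equation (6) then gives
$$
\|Q-\Pi_mQ\|_2^2\le m\lambda=\eta^2/2 .
$$
These stages use $O(mh^2)=O(b^2m^3/\eta^4)$ runs.

It remains to estimate $\Pi_mQ$. Control all the isometries (7) on a qubit in the state $|+\rangle$, and let $|\emptyset\rangle$ denote the idle branch with its blank record. Test for the subspace $\mathbb C|\emptyset\rangle\oplus S_m$ and flag failures as before. The resulting state $\omega$ has dimension $h'=O(1/\lambda)$ and satisfies $\Pi_m\omega|\emptyset\rangle=\frac12\Pi_mQ$.

Measure $\omega$ in a Haar-random basis. The observed unit vector $v$ obeys $\mathbb E\,(h'+1)|v\rangle\langle v|=\omega+I$. Hence $2(h'+1)\Pi_m|v\rangle\langle v|\emptyset\rangle$ has mean $\Pi_mQ$ and mean squared norm at most $8(h'+1)$. The average $\hat Q$ of $O(h'/\eta^2)$ samples lies in $S_m$, and by Markov's inequality it is within $\eta/\sqrt2$ of $\Pi_mQ$ with probability at least $19/20$. Pythagoras' theorem gives $\|\hat Q-Q\|_2\le\eta$.

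The inclusions $S_j\subseteq S_{j-1}\otimes\mathbb C^b$ are the tensors of the matrix product representation. They also allow each test to be performed sequentially on a register of dimension $O(h)$, which gives the time bound. ∎

**Corollary 1 (Frobenius norm).** *Fix $q$. For $m\ge3$ and $0<\varepsilon_{\rm F}\le c\sqrt d$, the number of runs needed to learn $\Upsilon$ to Frobenius error $\varepsilon_{\rm F}$ lies between $c$ and $Cm^3$ times*
$$
\min\{d^2/\varepsilon_{\rm F}^4,\ d^3/\varepsilon_{\rm F}^2\}.
$$

The first upper bound is Theorem 1 with Weyl probes and $\eta=\varepsilon_{\rm F}/\sqrt d$. The second follows by estimating each $T_\mu$ with $O(d/\varepsilon_{\rm F}^2)$ interferometric shots. The lower bound is proved in Appendix C. It shows that the power $\eta^{-4}$ in Theorem 1 cannot be improved in general.

***Temporal state tomography from two estimates.*** — For an array $u$ indexed by Weyl strings, let $u^{[j]}$ be the matrix with rows $(\mu_1,\dots,\mu_j)$ and columns $(\mu_{j+1},\dots,\mu_m)$. Its *bond dimension* is $\chi(u)=\max_j\operatorname{rank}u^{[j]}$. Write $u\cdot\Delta=\sum_\mu u_\mu\Delta_\mu$, and define the norm
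$$
\|\Delta\|_{\rm b}=\sup_{u\ne0}\frac{|u\cdot\Delta|}{\chi(u)\,\|u\|_2}.
$$
Since $1\le\chi(u)\le d$, we have $\|\Delta\|_{\rm b}\le\|\Delta\|_2\le d\,\|\Delta\|_{\rm b}$.

Every effect is a sum of components of increasing bond dimension and decreasing norm. Components of small bond dimension are few, so shot noise rarely aligns with them. Components of large bond dimension are small, so Euclidean accuracy suffices for them. The next two lemmas, proved in Appendix B, make this precise.

**Lemma 2 (Interpolation).** *Let $\Upsilon,\Upsilon'\in\mathbf{TS}$ have correlators $T,T'$, and put $\Delta=T-T'$. Then*
$$
\mathcal D(\Upsilon,\Upsilon')\le36\,m\sqrt{\|\Delta\|_{\rm b}\,\|\Delta\|_2}. \tag{8}
$$

**Lemma 3 (Shot noise).** *Let $m\ge2$. Estimate the real and imaginary parts of every $T_\mu$ with $\ell$ shots each of the one-qubit interferometer. With probability at least $0.98$, the resulting array $\tilde T$ satisfies $\|\tilde T-T\|_{\rm b}\le C\sqrt{m\log m/\ell}$.*

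The protocol divides a budget of $N\ge Cm^3d^2$ runs into two halves. The first half produces $\tilde T$ by Lemma 3, with $\ell=\lfloor N/4d^2\rfloor$. The second half produces $\check T=d\hat Q$ by Theorem 1, with Weyl probes. With probability greater than $2/3$,
$$
\begin{aligned}
\|\tilde T-T\|_{\rm b}&\le\tau:=Cd\,(m\log m/N)^{1/2},\\
\|\check T-T\|_2&\le\gamma:=Cd\,(m^3/N)^{1/4}.
\end{aligned}\tag{9}
$$
The protocol outputs any $\hat\Upsilon\in\mathbf{TS}$ whose correlators satisfy both inequalities in place of $T$. Such a state exists whenever (9) holds, because $\Upsilon$ is one. We do not claim that this last selection is computationally efficient.

***Estimating sample complexity.*** —

**Theorem 2 (Sample complexity of TST).** *Fix $q\ge2$. There are constants $c,C>0$ such that, for all $m\ge4$ and $0<\varepsilon\le c$,*
$$
c\,N_*\le N(\varepsilon)\le C\,m^5N_*,\qquad N_*=\min\Big\{\Big(\frac d\varepsilon\Big)^{8/3},\ \frac{d^3}{\varepsilon^2}\Big\}.
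$$
*The lower bound holds for all adaptive protocols with unlimited quantum memory.*

The first term of the minimum applies when $\varepsilon\ge d^{-1/2}$.

*Proof of the upper bound.* On the event (9), the error $\Delta$ in the correlators of $\hat\Upsilon$ satisfies $\|\Delta\|_{\rm b}\le2\tau$ and $\|\Delta\|_2\le\min\{2\gamma,2d\tau\}$. Lemma 2 gives the two bounds
$$
\mathcal D(\hat\Upsilon,\Upsilon)\le C\,m^{13/8}(\log m)^{1/4}\,\frac{d}{N^{3/8}},\qquad
\mathcal D(\hat\Upsilon,\Upsilon)\le C\sqrt{\frac{m^3d^3\log m}{N}} . \tag{10}
$$
One of them is at most $\varepsilon$ when $N\ge Cm^5N_*$. ∎

The exponent $3/8$ in (10) is the mean of the exponents $1/2$ and $1/4$ in (9). The lower bound shows that nothing is lost in this interpolation. Its hard instances are described in the next section, and its proof is in Appendix C.

Call a protocol *intrinsic* if it measures each run separately, with finitely many outcomes whose probabilities depend on the process only through $\Upsilon$. Each measurement may be chosen according to earlier outcomes. This is the literal meaning of measuring single copies of a temporal state, and it includes every interferometer in (4).

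**Theorem 3 (Comparison).** *Under the assumptions of Theorem 2:*

*(a) The sample complexity of intrinsic protocols lies between $c\,d^3/\varepsilon^2$ and $Cm^4d^3/\varepsilon^2$.*

*(b) Any protocol that learns the whole process, so as to predict every single-run experiment to error $\varepsilon$, needs at least $c\,d^4/\varepsilon^2$ runs.*

The upper bound in (a) is the second bound in (10), which needs only the first constraint in (9). The lower bounds are proved in Appendix C. Part (b) is the multi-time counterpart of known bounds for channels [7] and is included for comparison.

**Table I.** Worst-case number of copies or runs at small fixed error, for fixed $q$. The tilde hides powers of $\log d$.

| Target | Error | Protocols | Number |
|---|---|---|---|
| Spatial state on $\mathbb C^d$ [5] | trace distance | all | $\Theta(d^2)$ |
| KD temporal state | Frobenius | all | $\tilde\Theta(d^2)$ |
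| KD temporal state | $\mathcal D$ | all | $\tilde\Theta(d^{8/3})$ |
| KD temporal state | $\mathcal D$ | intrinsic | $\tilde\Theta(d^3)$ |
| Process tensor | single-run experiments | all | $\Omega(d^4)$ |

***Examples.*** — In the following processes, the environment holds a register $\mathsf R$ in a fixed pure state $\Omega$. At each time it lends one qudit of $\mathsf R$ as the system and then takes it back. In a *Bell slot*, the qudit is half of a fresh maximally entangled pair $\Phi$. In a *blank slot*, it is a fresh qudit in the state $|0\rangle$. We use the Bell basis $(\sigma_\mu\otimes I)\Phi$ for each pair and the standard basis for each blank qudit.

*(i) A process that stores a contraction.* Fix $1\le j<m$. Let $V$ be any matrix with $\|V\|_\infty\le1$, whose rows are the nonzero strings $\mu$ on the first $j$ times and whose columns are the nonzero strings $\nu$ on the remaining times. Then some process has
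$$
T_{00}=1,\qquad T_{\mu0}=T_{0\nu}=0,\qquad T_{\mu\nu}=V_{\mu\nu}. \tag{11}
$$
To construct it, use $m$ Bell slots, and let $\sigma_\mu,\sigma_\nu$ denote the corresponding tensor products of Weyl operators. The vectors $\Omega$, $e_\mu=\sigma_\mu\Omega$ and $e'_\nu=\sigma_\nu^\dagger\Omega$ are orthonormal. Let $Y:\operatorname{span}\{e_\mu\}\to\operatorname{span}\{e'_\nu\}$ have matrix elements $\langle e'_\nu|Y|e_\mu\rangle=V_{\mu\nu}$. Between $t_j$ and $t_{j+1}$, apply the unitary
$$
U=\begin{pmatrix}\sqrt{I-Y^\dagger Y}&-Y^\dagger\\ Y&\sqrt{I-YY^\dagger}\end{pmatrix}
$$
on the sum of these two spans, and the identity on its complement. Since $U\Omega=\Omega$, each correlator equals $\langle\Omega|\sigma_\nu U\sigma_\mu|\Omega\rangle$, which gives (11).

*(ii) The hardest processes.* Fix integers $a\ge1$ and $0\le s\le a$ with $3a-s+1\le m$, and put $K=q^{2a}$. Use $a$ Bell slots, then $2(a-s)$ blank slots, then $s$ Bell slots. The qudits of the first $a$ slots, together with their partners, form a register of dimension $K$. So do those of the remaining slots. Thus $\mathsf R=\mathbb C^K\otimes\mathbb C^K$, with basis $|\mu,\nu\rangle$ and $\Omega=|0,0\rangle$.

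Let $x$ be a $(K-1)\times(K-1)$ matrix of signs. For $0<\alpha\le1/(2K)$, define
$$
B_x=\alpha\sum_{\mu,\nu\ne0}x_{\mu\nu}\big(|\Omega\rangle\langle\mu,\nu|+|\mu,\nu\rangle\langle\Omega|\big),\qquad \|B_x\|_\infty\le\tfrac12 . \tag{12}
$$
After the $3a-s$ slots, the environment measures $\mathsf R$ with the POVM $(I\pm B_x)/2$. It presents the result at the next time as $|0\rangle$ or $|1\rangle$, respectively. From then on the system is left alone. Call the temporal state $\Upsilon_x$.

An interferometer can read $x$ in any basis, by the mechanism of superdense coding of quantum states [16]. It proceeds in four steps.

1. In the first $a$ slots, apply the isometry $q^{-1}\sum_\mu\sigma_\mu\otimes|\mu\rangle$. This leaves the probe memory maximally entangled with the first factor of $\mathsf R$.
2. Apply to the memory a unitary $|\mu\rangle\mapsto\sum_\nu W_{\mu\nu}|\nu\rangle$.
3. In each blank slot, transfer one memory qudit to $\mathsf R$ by the contraction $\sum_i|i\rangle\langle0|\otimes\langle i|$.
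4. In each remaining Bell slot, transfer two memory qudits by the contraction $q^{-1}\sum_\nu\sigma_\nu\otimes\langle\nu|$. This costs a factor $q^{-1}$ in amplitude.

The memory is now empty, and $\Omega$ has been mapped to $q^{-s}K^{-1/2}\sum W_{\mu\nu}|\mu,\nu\rangle$. Applying $Z=|0\rangle\langle0|-|1\rangle\langle1|$ at the next time, and identities afterwards, gives
$$
\Lambda(\Upsilon_x)=\alpha\,q^{-s}K^{-1/2}\sum_{\mu,\nu\ne0}x_{\mu\nu}W_{\mu\nu}.
$$
Maximizing over $W$ in (4), we obtain
$$
\mathcal D(\Upsilon_x,\Upsilon_y)\ge\tfrac12\,\alpha\,q^{-s}K^{-1/2}\,\|x-y\|_1 . \tag{13}
$$

The case $s=0$ explains the exponent. One third of the time steps create entanglement and two thirds transmit the memory, so the probe can steer a register of dimension $K^2\approx d^{4/3}$. Learning an unknown vector in that register from one noisy bit per run takes order $(K^2)^2\approx d^{8/3}$ runs.

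***Conclusion and discussion.*** — We have determined the worst-case cost of KD temporal state tomography, in operational distance and in Frobenius norm, up to logarithmic factors. Using a single local space per time, in place of the doubled space of the process tensor, gives a provable saving, although in operational distance the saving is smaller than the parameter count suggests. In Euclidean norm, the exponentially many trajectories of a TQD cause no exponential cost.

Several questions remain open. The optimal exponent is unknown for protocols that have quantum memory within a run but none between runs. By Theorems 2 and 3 it lies between $8/3$ and $3$. We also do not know whether $8/3$ can be reached in time polynomial in $d$. Finally, our lower bounds use environments with large memory. They do not apply under a Markov promise, and we have not proved them for Margenau–Hill states or pseudo-density operators.

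## Appendix A: Proof of Lemma 1

We use two known results, stated as Theorems 1.1 and 1.2 in Ref. [17]. Both procedures run in polynomial time, up to an arbitrarily small implementation error.

- There is a channel that maps copies of a state $\omega$ on $\mathbb C^h$ to equally many copies of one random purification of $\omega$ in $\mathbb C^h\otimes\mathbb C^h$.
- A pure state in dimension $D$ can be estimated to infidelity $s_0$, with failure probability $\delta$, from $O((D+\log(1/\delta))/s_0)$ copies.

We also use the isotropy of the estimation error, as in Ref. [18] and in the work of Mele and Bittel [7].

Purify the copies and condition on the purification. Regard it as an $h\times h$ matrix $X$ with $XX^\dagger=\omega$. Estimate it with $\delta=e^{-h}$ and a small absolute constant $s_0$, which takes $O(h^2)$ copies. Apply a common Haar-random unitary to the copies beforehand and undo it on the estimate, so that the estimator is unitarily covariant. Up to a phase, the estimate is then
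$$
\hat X=\sqrt{1-s}\,X+\sqrt s\,Y,
$$
where $s\le s_0$ except with probability $e^{-h}$, and $Y$ is uniform among unit vectors orthogonal to $X$.

The matrix $Y$ is distributed as $G_\perp/\|G_\perp\|_2$, where $G$ has independent standard complex Gaussian entries and $G_\perp=G-\operatorname{Tr}(X^\dagger G)X$. Standard tail bounds [19] give $\|G\|_\infty=O(\sqrt h)$, $|\operatorname{Tr}X^\dagger G|\le\sqrt h$ and $\|G_\perp\|_2\ge h/2$, except with probability $O(e^{-\Omega(h)})$. On this event $\|Y\|_\infty\le C_1/\sqrt h$ for an absolute constant $C_1$. Take $s_0=\min\{3/4,\,1/(16C_1^2)\}$.

Let $P$ project onto the eigenvectors of $\hat X\hat X^\dagger$ with eigenvalue above $\lambda/16$. Its rank is at most $16/\lambda$, and
$$
\tfrac12\|(I-P)X\|_\infty\le\|(I-P)\hat X\|_\infty+\sqrt s\,\|Y\|_\infty\le\frac{\sqrt\lambda}{4}+\frac1{4\sqrt h}\le\frac{\sqrt\lambda}{2}.
$$
Squaring proves the lemma. ∎

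## Appendix B: Proofs of Lemmas 2 and 3

**Lemma 4.** *Every effect can be written as $f=\mathrm{const}+\operatorname{Re}(g\cdot T)$, where $\|g\|_2\le\sqrt{m/2}$ and $\|g^{[j]}\|_1\le2\sqrt m$ for all $1\le j<m$.*

*Proof.* An affine function on a finite-dimensional convex set has the stated form for some $g$. Since $T_0=1$, we may take $g_0=0$.

Let $G_j$ be the submatrix of $g^{[j]}$ with the zero row and zero column deleted. Evaluating $f$ on the processes (11) for $V$ and $-V$ gives
$$
2\operatorname{Re}\sum_{\mu,\nu}(G_j)_{\mu\nu}V_{\mu\nu}\le1
$$
for every contraction $V$. Hence $\|G_j\|_1\le1/2$. Every string with at least two nonzero letters occurs in some $G_j$, so these strings contribute at most $(m-1)/4$ to $\|g\|_2^2$.

The strings whose only nonzero letter is at time $t_j$ contribute $\operatorname{Re}\operatorname{Tr}(F_j\rho_{t_j})$ to $f$. Here $F_j$ is traceless and $\rho_{t_j}$ is the density operator at that time. Replacing $F_j$ by its Hermitian part does not change $f$. Consider the process that presents an arbitrary state at $t_j$ and independent maximally mixed states at all other times. It shows that the spectrum of $F_j$ lies in an interval of length one. The squared coefficients of $F_j$ therefore sum to $\operatorname{Tr}F_j^2/q\le1/4$. Altogether $\|g\|_2^2\le m/2$.

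Restoring the deleted row and column gives $\|g^{[j]}\|_1\le\frac12+\sqrt2\,\|g\|_2\le2\sqrt m$. ∎

*Proof of Lemma 2.* We use the standard truncation bound for matrix product states (Theorem 2.2 of Ref. [20]). For every $r\ge1$ there is an array $g_r$ with $\chi(g_r)\le r$ and
$$
\|g-g_r\|_2^2\le\sum_{j}\sum_{i>r}s_i(g^{[j]})^2 ,
$$
where $s_i$ are the singular values in decreasing order. For $g$ as in Lemma 4, the inner sum is at most $\|g^{[j]}\|_1^2/r\le4m/r$. Consequently
$$
\|g-g_r\|_2\le\frac{2m}{\sqrt r},\qquad\|g_1\|_2\le3m,\qquad\|g_{2r}-g_r\|_2\le\frac{4m}{\sqrt r},
$$
and $\chi(g_{2r}-g_r)\le3r$.

Let $R$ be a power of two. Write $g=g_1+\sum_r(g_{2r}-g_r)+(g-g_R)$, where $r$ runs over the powers of two below $R$. Then
$$
\begin{aligned}
|g\cdot\Delta|&\le\Big(3m+12m\sum_r\sqrt r\Big)\|\Delta\|_{\rm b}+\frac{2m}{\sqrt R}\|\Delta\|_2\\
&\le33m\sqrt R\,\|\Delta\|_{\rm b}+\frac{2m}{\sqrt R}\|\Delta\|_2 .
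\end{aligned}
$$
For $\Delta\neq0$, choosing $R\le\|\Delta\|_2/\|\Delta\|_{\rm b}<2R$ proves (8). ∎

*Proof of Lemma 3.* We use a covering argument of the kind developed for low-rank tensor recovery [21]. Put $E=\tilde T-T$. Each real or imaginary part of an entry of $\tilde T$ is an average of $\ell$ independent signs. For fixed $u$ with $\|u\|_2\le1$, Hoeffding's inequality gives
$$
\mathbb P[\operatorname{Re}(u\cdot E)\ge t]\le e^{-\ell t^2/2}.
$$

By successive singular value decompositions, every unit vector $u$ with $\chi(u)\le r$ can be written as
$$
u_\mu=\langle0|V_{m,\mu_m}\cdots V_{1,\mu_1}|0\rangle ,
$$
where each $V_j=\sum_\mu|\mu\rangle\otimes V_{j,\mu}$ is a contraction from $\mathbb C^r$ to $\mathbb C^{q^2}\otimes\mathbb C^r$. Conversely, every array of this form has norm at most one.

The set of such contractions has a $1/(2m)$-net in operator norm with at most $(1+4m)^{2q^2r^2}$ elements. The function $\operatorname{Re}(u\cdot E)$ is real-multilinear in $(V_1,\dots,V_m)$. Replacing the arguments one at a time shows that its supremum is at most twice its maximum over the product of the nets.

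Choose $t_r$ by $\ell t_r^2/2=2mq^2r^2\ln(1+4m)+4r$. By a union bound, the supremum exceeds $2t_r$ with probability at most $e^{-4r}$. These probabilities sum over $r\ge1$ to less than $0.02$. Since $t_r\le Cr\sqrt{m\log m/\ell}$ and the phase of $u$ is free, the lemma follows. ∎

## Appendix C: Proof of the lower bounds

### 1. Two information bounds

Let $\mathcal X\subseteq\{\pm1\}^n$ contain at least $99\%$ of all sign strings, and let $x^i$ denote $x$ with its $i$th sign flipped. A protocol *recovers* $x$ if, for each $x\in\mathcal X$, its output has at most $n/10$ wrong signs with probability at least $2/3$. Let $P_x$ be its output distribution, and let $\mathrm{TV}$ denote total variation distance. The first lemma is a form of Assouad's lemma [22].

**Lemma 5.** *If a protocol recovers $x$, then for uniformly random $x\in\{\pm1\}^n$,*
$$
\sum_{i=1}^n\mathbb E_x\big[\mathbf 1_{x,x^i\in\mathcal X}\,\mathrm{TV}(P_x,P_{x^i})^2\big]\ge n/40 .
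$$

*Proof.* Define $P_x$ arbitrarily outside $\mathcal X$. The expected fraction of wrong signs is at most $0.01+\frac13+\frac23\cdot\frac1{10}=0.41$. Pairing $x$ with $x^i$ shows that this fraction is at least $\frac12(1-\overline{\mathrm{TV}})$, where the bar is the average over $x$ and $i$. So $\overline{\mathrm{TV}}\ge0.18$. Pairs not contained in $\mathcal X$ contribute at most $0.02$. The claim follows from Cauchy–Schwarz, since $0.16^2>1/40$. ∎

The next lemma is a discrete version of the optimization over Kraus representations used in quantum metrology [23].

**Lemma 6.** *Let $B_x=\sum_ix_i(L_i+L_i^\dagger)$, where $\|L_i\|_\infty\le1/4$ and $\|B_x\|_\infty\le1/2$ for all $x\in\mathcal X$. Suppose that a quantum protocol recovers $x$ with $N$ calls to the destructive measurement $M_\pm^x=(I\pm B_x)/2$. Then*
$$
N\ge\frac{n}{640\,\big\|\sum_iL_i^\dagger L_i\big\|_\infty}.
$$

*Proof.* Fix $x$ and $y=x^i$ in $\mathcal X$, with $x_i=1$. For each outcome $\pm$, put
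$$
L=\pm\tfrac12L_i,\qquad \bar M=\tfrac12(M_\pm^x+M_\pm^y)\ge\tfrac14I,\qquad F=16L^\dagger L\le\tfrac14I ,
$$
so that $M^x_\pm=\bar M+L+L^\dagger$ and $M^y_\pm=\bar M-L-L^\dagger$. Set $J_\pm=\bar M-F+L^\dagger-L$. The block operator
$$
\begin{pmatrix}M_\pm^x&J_\pm\\ J_\pm^\dagger&M_\pm^y\end{pmatrix}
$$
is positive. Indeed, its quadratic form on $(u+v,\,u-v)$ equals
$$
\langle u|(4\bar M-2F)|u\rangle+2\langle v|F|v\rangle+8\operatorname{Re}\langle u|L|v\rangle\ \ge\ \tfrac12\big(\|u\|-8\|Lv\|\big)^2 .
$$
Factoring it gives operators $R_\pm^x,R_\pm^y$ with
$$
R_\pm^{x\dagger}R_\pm^x=M_\pm^x,\qquad R_\pm^{y\dagger}R_\pm^y=M_\pm^y,\qquad R_\pm^{x\dagger}R_\pm^y=J_\pm .
$$
The isometries $V_z=\sum_\pm|\pm\rangle\otimes|\pm\rangle\otimes R_\pm^z$, for $z=x,y$, dilate the two measurements, with the first register as the output. They satisfy
$$
V_x^\dagger V_y=J_++J_-=I-8L_i^\dagger L_i .
$$

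Purify the protocol, using these isometries for the calls. The other operations do not change the overlap of the two global states. By Cauchy–Schwarz, call number $t$ changes it by at most $4(w_{x,i,t}+w_{y,i,t})$. Here $w_{z,i,t}=\operatorname{Tr}(L_i^\dagger L_i\rho_{z,t})$, and $\rho_{z,t}$ is the input state of that call. Two pure states with overlap $\zeta$ have squared trace distance $1-|\zeta|^2\le2(1-|\zeta|)$. Therefore
$$
\mathrm{TV}(P_x,P_y)^2\le8\sum_{t=1}^N(w_{x,i,t}+w_{y,i,t}).
$$
The state $\rho_{z,t}$ does not depend on the chosen dilation, and hence not on $i$. So $\sum_iw_{z,i,t}\le\|\sum_iL_i^\dagger L_i\|_\infty$. Summing over $i$ and averaging over $x$, Lemma 5 gives $n/40\le16N\|\sum_iL_i^\dagger L_i\|_\infty$. ∎

In all applications, $x$ is a $k\times k$ sign matrix, $n=k^2$, and
$$
\mathcal X=\{x:\|x\|_\infty\le C_*\sqrt k\}.
$$
A random sign matrix has expected operator norm $O(\sqrt k)$ [19], so this set has the required density for an absolute constant $C_*$. Call $x,y\in\mathcal X$ *far* if they differ in more than $n/10$ entries. For a far pair,
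$$
\|x-y\|_1\ge\frac{\|x-y\|_2^2}{\|x-y\|_\infty}\ge\frac{k^{3/2}}{5C_*}. \tag{14}
$$
Suppose that the objects to be learned are more than $2\varepsilon$ apart for every far pair. Then a tomography protocol with error $\varepsilon$ recovers $x$: it outputs any element of $\mathcal X$ whose object is within $\varepsilon$ of the estimate.

### 2. Lower bound in Theorem 2

Use Example (ii), with $k=K-1$. By (13) and (14), far pairs satisfy $\mathcal D\ge c_1\alpha q^{-s}K$ for an absolute constant $c_1$. Take
$$
\alpha=\frac{3q^s\varepsilon}{c_1K},
$$
which is admissible in (12) if $q^s\varepsilon\le c_1/6$.

The only part of the process that depends on $x$ is one measurement. Any protocol with $N$ runs can therefore be simulated with $N$ calls to that measurement. The operators $L_{\mu\nu}=\alpha|\Omega\rangle\langle\mu,\nu|$ satisfy $\|\sum L_{\mu\nu}^\dagger L_{\mu\nu}\|_\infty=\alpha^2$. Lemma 6 gives
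$$
N\ge\frac{(K-1)^2}{640\,\alpha^2}\ge c\,\frac{q^{8a-2s}}{\varepsilon^2}. \tag{15}
$$

Assume $\varepsilon\le c_1/6$. Let $s\ge0$ be the largest integer with $2s\le m-1$ and $q^s\varepsilon\le c_1/6$, and let $a=\lfloor(m-1+s)/3\rfloor$. Then $a\ge\max\{s,1\}$ and $3a-s+1\le m$, as Example (ii) requires. Moreover $3a\ge m+s-3$ and $q^s\ge c\min\{1/\varepsilon,\sqrt d\}$. Equation (15) becomes
$$
N\ge c\,\frac{d^{8/3}q^{2s/3}}{\varepsilon^2}\ge c\min\Big\{\Big(\frac d\varepsilon\Big)^{8/3},\ \frac{d^3}{\varepsilon^2}\Big\}.\qquad∎
$$

### 3. Lower bound in Corollary 1

Use Example (ii) with $s=a$, so that all $2a$ slots are Bell slots. Let $\xi$ be the Weyl string on the remaining $m-2a$ times, and let $\sigma_\xi$ be the time-ordered product of its letters. For $\mu,\nu\ne0$,
$$
T_{\mu\nu\xi}=\tfrac12\,\alpha\,x_{\mu\nu}\operatorname{Tr}(\sigma_\xi Z).
$$
For uniformly random $\xi$, the operator $\sigma_\xi$ is a uniformly random Weyl operator up to a phase. The mean of $|\operatorname{Tr}\sigma_\xi Z|^2$ is thus $2/q$. It follows that, for far pairs, the arrays $Q=T/d$ are at Euclidean distance at least $c\alpha$.

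Put $\eta=\varepsilon_{\rm F}/\sqrt d$ and $\alpha=C\eta$. Take the largest $a$ with $2a+1\le m$ and $\alpha q^{2a}\le1/2$. For $\eta\le c$ we have $a\ge1$ and $K\ge c\min\{d,1/\eta\}$. Lemma 6 gives
$$
N\ge cK^2/\eta^2\ge c\min\{d^2/\eta^2,\ \eta^{-4}\},
$$
which is the claimed bound. ∎

### 4. Lower bounds in Theorem 3

(a) Let $j=\lfloor m/2\rfloor$, $K=q^{2j}$ and $k=K-1$. Use Example (i) with $V=\alpha x$, supported on the columns whose letters after time $t_{2j}$ are zero. Apply steps 1, 2 and 4 of the interferometer in Example (ii) to the first $2j$ times. Its amplitude is $K^{-1}\sum W_{\mu\nu}T_{\mu\nu}$. By (4) and (14), far pairs satisfy $\mathcal D\ge c\alpha\sqrt K$. Take $\alpha=C\varepsilon/\sqrt K$. For $\varepsilon\le c$, this ensures $\|V\|_\infty\le1/2$ for all $x\in\mathcal X$.

In one run of an intrinsic protocol, each outcome $o$ has probability
$$
p_o(V)=p_o(0)+\sum_i\kappa_{o,i}V_i ,
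$$
where $i$ runs over matrix entries and $\kappa_o$ is a real $k\times k$ matrix. This probability is nonnegative for every real contraction $V$, so $\|\kappa_o\|_2\le\|\kappa_o\|_1\le p_o(0)$. In particular $p_o(\alpha x)\ge p_o(0)/2$ on $\mathcal X$. Bounding relative entropy by the $\chi^2$ divergence, we obtain for $x\in\mathcal X$
$$
\sum_{i:\,x^i\in\mathcal X}\mathrm{KL}\big(p(\alpha x)\,\|\,p(\alpha x^i)\big)\le\sum_{o:\,p_o(0)>0}\frac{4\alpha^2\|\kappa_o\|_2^2}{p_o(0)/2}\le8\alpha^2 .
$$
This holds after every history of earlier outcomes. By the chain rule and Pinsker's inequality, the sum in Lemma 5 is at most $4N\alpha^2$. Hence $N\ge cK^3/\varepsilon^2\ge c\,d^3/\varepsilon^2$.

(b) Use $m-1$ Bell slots, so that $\mathsf R$ has dimension $H=q^{2m-2}$, and put $k=\lfloor H/2\rfloor$. End with the measurement of Lemma 6 for
$$
L_{uv}=\alpha|u\rangle\langle k+v|,\qquad 1\le u,v\le k .
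$$
Then $\|B_x\|_\infty=\alpha\|x\|_\infty$ and $\|\sum L_{uv}^\dagger L_{uv}\|_\infty=\alpha^2k$.

Applying the isometry of step 1 in every slot leaves the record maximally entangled with $\mathsf R$. The final joint state of the record and the output is $\bigoplus_\pm(M_\pm^x)^{\mathsf T}/H$. For a far pair, these states have trace distance $\alpha\|x-y\|_1/H\ge c\alpha\sqrt k$. Take $\alpha=C\varepsilon/\sqrt k$, which meets the hypotheses of Lemma 6 when $\varepsilon\le c$. The lemma gives $N\ge ck^2/\varepsilon^2\ge c\,d^4/\varepsilon^2$. ∎
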